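# The Worst-Case Cost of Nonextreme Subgradients in Decomposition Algorithms for Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region algorithms of Linderoth and Wright for two-stage stochastic linear programming accept arbitrary subgradients, and for this reason their finite termination was left unresolved. We show that they terminate finitely if no cut is deleted, and that the synchronous algorithm can run forever under the deletions it permits. Our main result is that nonextreme subgradients can cost exponentially many iterations. For each odd $M\ge3$ we construct a problem of polynomial size whose recourse function has $M$ linear pieces. If cuts are retained, the L-shaped and trust-region methods solve it in $O(M)$ iterations with any basic dual solutions. With exact analytic centers of the optimal dual sets, they need $\Omega(2^{M/2})$ iterations to improve on the starting point. The lower bound extends to all sufficiently central dual solutions and to the asynchronous algorithms. For arbitrary subgradients, one cluster, no deletion, and an initial trust region covering the feasible set, we also find the exact order of the worst case in $n$ variables: $\Theta(2^M)$ when $n\ge M$, and $\Theta(M^{\lceil n/2\rceil})$ when $n$ is fixed.

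## 1 Introduction

We study the two-stage stochastic linear program
$$
\min_{x\in X}\ \mathcal Q(x):=c^Tx+\sum_{i=1}^N p_i\mathcal Q_i(x),\qquad
\mathcal Q_i(x):=\min\{q_i^Ty \mid Wy=h_i-T_ix,\ y\ge0\}, \tag{1}
$$
where $X\subset\mathbb R^n$ is a polyhedron. We assume that each $\mathcal Q_i$ is finite on $\mathbb R^n$ and that the optimal value $\mathcal Q^*$ is attained. The scenarios are grouped into clusters $\mathcal N_1,\dots,\mathcal N_T$, with partial sums $\mathcal Q_{[j]}=\sum_{i\in\mathcal N_j}p_i\mathcal Q_i$.

Each $\mathcal Q_{[j]}$ is the maximum of a minimal list of $M_j$ affine functions, which we call its *pieces*. The pieces that attain the maximum at $x$ form the *active set* at $x$. A *cut* at $x$ is the linearization defined by a subgradient. Equivalently, it is a convex combination of the active pieces. We call the cut *extreme* if it is a single piece, and *$\delta$-central* if every active piece has weight at least $\delta$.

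Our examples use functions of the form
$$
R(x)=\max\{0,\ a_1^Tx+b_1,\dots,a_{M-1}^Tx+b_{M-1}\}=\min\{y\mid y\ge0,\ y\ge a_i^Tx+b_i\ \text{for all } i\}. \tag{2}
$$
With surplus variables added, (2) is a second-stage problem with complete fixed recourse. Its optimal dual solutions are the probability vectors on the terms that attain the maximum. A basic solution selects one of these terms. The analytic center of the optimal dual set, which is the limit of the central path, weights them equally.

The classical finiteness arguments for Benders decomposition [2], the L-shaped method [17], its multicut version [3], and regularized decomposition [16] draw the cuts from a finite list. Linderoth and Wright [12] do without this assumption in their trust-region algorithm TR and its asynchronous variant ATR. They prove convergence, and they note in [12, Section 3] that the weaker assumption prevents them from proving finite termination.

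In this paper we determine how far their convergence results can be strengthened. Section 2 shows that termination is finite if cuts are retained, with active sets taking the place of pieces in the iteration count. It also shows that termination can fail if cuts are deleted.

The passage from pieces to active sets is a real loss. In Section 3 we give a problem with $M$ variables and $M$ pieces on which *every* choice of extreme cuts takes $O(M)$ iterations (with one cluster and no deletion), while *every* choice of $\delta$-central cuts takes $\Omega(2^{M/2})$. The instance depends on $\delta$, its size is polynomial in $M$ and $\log(1/\delta)$, and arithmetic is exact. Its master problems have unique solutions during the slow runs. The slowdown also occurs, with high probability, when a simplex solver breaks ties at random and the results are averaged over a cluster. Section 4 shows that for arbitrary subgradients the bounds of Section 2 have the right order, both in high dimension and in every fixed dimension.

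The closest earlier lower bounds are Nemirovskii's example for Kelley's method [7, Chapter XV] and the related example in Nesterov [15, Section 3.3]. These use nonpolyhedral functions and do not compare choices of subgradient. Magnanti and Wong [13] recognized that the choice among optimal dual solutions matters, and later selection rules are studied in [4, 8]. Cuts from interior-point solvers are used by Gondzio and Vial [6] and by Zakeri, Philpott, and Ryan [18]. We know of no earlier example in which the iteration count is superpolynomial in the number of pieces. Our constructions borrow geometrically graded costs from Klee and Minty [9] and products of polygons from Amenta and Ziegler [1]. The cuts in Section 4 exclude points one at a time, as in the integer L-shaped method of Laporte and Louveaux [10].

## 2 Finite Termination

### 2.1 The Algorithms

We summarize the properties of the four algorithms of [12] that we need. Each keeps a lower model of every $\mathcal Q_{[j]}$, formed as a maximum of stored cuts and possibly an initial lower bound. Adding these models to $c^Tx$ gives a model $m\le\mathcal Q$. After the starting point $x^0$, the algorithms evaluate *trial points* obtained from master problems.

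In Algorithm LS, the trial point $\hat x$ minimizes $m$ over $X$. The algorithm stops if $\mathcal Q_{\min}-m(\hat x)\le\epsilon_{\rm tol}(1+|\mathcal Q_{\min}|)$, where $\mathcal Q_{\min}$ is the best value found. Algorithm ALS solves the same master problem without waiting for all clusters to report.

Algorithm TR keeps an incumbent $x^I$ and a radius $\Delta$, initially $x^0$ and $\Delta_0\le\Delta_{\rm hi}$. Its trial point minimizes $m$ over $\{x\in X\mid\|x-x^I\|_\infty\le\Delta\}$. Define
$$
{\rm pred}=\mathcal Q(x^I)-m(\hat x),\qquad \rho=\min(1,\Delta)\,\frac{\mathcal Q(\hat x)-\mathcal Q(x^I)}{\rm pred}.
$$
The rules are as follows.

- The algorithm stops if ${\rm pred}\le\epsilon_{\rm tol}(1+|\mathcal Q(x^I)|)$.
- The point $\hat x$ is accepted if $\mathcal Q(x^I)-\mathcal Q(\hat x)\ge\xi\,{\rm pred}$, where $\xi\in(0,1/2)$. Cuts may then be deleted freely, provided that $m$ is exact at the new incumbent.
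- If the decrease is at least ${\rm pred}/2$ and $\|\hat x-x^I\|_\infty=\Delta$, the radius becomes $\min(\Delta_{\rm hi},2\Delta)$.
- The radius is reduced only if $\rho>1$, and by a factor of at most $4$.

Algorithm ATR has a bounded number of points under evaluation at once, and each evaluation finishes in finite time. A completed point is tested against the incumbent and radius with which it was generated. It becomes the incumbent if it passes the acceptance test and improves on the current incumbent. Every completion triggers a new master problem. The initial incumbent is a dummy copy of $x^0$ with value $+\infty$. Points generated from the dummy, including $x^0$, pass the acceptance test automatically and cause no radius reduction.

Problem (1) has a weak sharp minimum [5]. It follows [12, Sections 3.2 and 4.2] that for some $\hat\epsilon>0$, both TR and ATR satisfy
$$
{\rm pred}\ \ge\ \min\big(\hat\epsilon\Delta,\ \mathcal Q(x^I)-\mathcal Q^*\big). \tag{3}
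$$

### 2.2 Analysis without Cut Deletion

Let $F_j$ be the number of distinct active sets of $\mathcal Q_{[j]}$, and let $F=\sum_jF_j$. An evaluated trial point is *exact* if $m(\hat x)=\mathcal Q(\hat x)$ for the model that generated it, and *inexact* otherwise. We first count the inexact points. The observation behind the count is elementary and may well be folklore.

**Lemma 1.** *Suppose that no cut is deleted. Then LS and TR evaluate at most $F$ inexact points, and at most $\sum_jM_j$ if all cuts are extreme. ATR evaluates finitely many inexact points.*

*Proof.* A convex combination of the pieces active at $x$ agrees with $\mathcal Q_{[j]}$ at every point that has the same active set. For each inexact point, choose a cluster $j$ whose model is strictly below $\mathcal Q_{[j]}$ there. Charge the point to the pair formed by $j$ and the active set of $\mathcal Q_{[j]}$ at that point.

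Once the point has been evaluated, no point generated afterward can be charged to the same pair. Each pair is therefore charged at most once in LS and TR. In ATR, the points charged to one pair are all under evaluation simultaneously, so their number is bounded. If the cuts are extreme, each inexact point of LS or TR adds a new piece to some cluster model. ∎

The exact points are controlled by the radius rules.

**Theorem 1.** *Suppose that $\epsilon_{\rm tol}=0$ and that no cut is deleted. The following statements hold for every choice of subgradients.*

*(i) LS, TR, and ATR terminate finitely, having found a solution of (1).*

*(ii) LS evaluates at most $F+1$ trial points. If the $\ell_\infty$ diameter of $X$ is at most $\Delta_0$, then TR evaluates at most $3F+1$. If all cuts are extreme, $F$ can be replaced by $\sum_jM_j$ in both bounds.*

*Proof.* An exact point that minimizes $m$ over all of $X$ is optimal, and LS and TR stop at the next master problem. With Lemma 1, this proves the claims for LS.

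For the bound on TR, let $\phi=\max(0,\lceil\log_2(\Delta_0/\Delta)\rceil)$, which is initially zero. An inexact point increases $\phi$ by at most $2$. An exact point is accepted, with decrease equal to pred. If it does not minimize $m$ over $X$, then $\Delta<\Delta_0$, and by convexity the point lies on the boundary of the trust region. The radius update then lowers $\phi$ by $1$. Hence the exact points number at most one more than twice the inexact points, which proves (ii).

Now suppose that TR or ATR never stops. By Lemma 1, there is a time after which every point under evaluation is exact and the incumbent is not the dummy. Exact points cause no radius reduction, so from then on $\Delta\ge\bar\Delta$ for some $\bar\Delta>0$. By (3), every point generated after this time satisfies
$$
\mathcal Q(\hat x)=m(\hat x)\le\max\big(\mathcal Q^*,\ \mathcal Q(x^I)-\hat\epsilon\bar\Delta\big).
$$
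It passes the acceptance test, so the incumbent value is at most $\mathcal Q(\hat x)$ once it has been evaluated. After finitely many repetitions the incumbent is optimal. The next point is exact, so it has ${\rm pred}\le0$ and the algorithm stops, a contradiction. Finally, (3) shows that the incumbent is optimal whenever ${\rm pred}\le0$. ∎

### 2.3 An Example with Cut Deletion

The hypothesis on deletion cannot be dropped.

**Proposition 1.** *Algorithm TR with $\epsilon_{\rm tol}=0$ can generate infinitely many nonoptimal incumbents on a problem with one variable and four pieces, with a unique solution to every master problem.*

*Proof.* Let $X=[-1,1]$, $\mathcal Q(x)=\max(|x|,2|x|-1)$, $x^0=1/2$, and $\Delta_0=2$. Suppose that the incumbent is $a\in(0,1/2]$ and that $m(x)=x$. The trial point is $-1$. It is rejected with $\rho=(1-a)/(1+a)<1$, so the radius is unchanged.

Since $\partial\mathcal Q(-1)=[-2,-1]$, we may return the subgradient $-(4+a)/(4-a)$. Its cut meets the old one at $-a/4$, which is the next trial point. The actual decrease is $3a/4$ and ${\rm pred}=5a/4$, so this point is accepted. We keep only its cut, $m(x)=-x$. This is the mirror image of the initial situation, so the incumbents are $(-1/4)^k/2$ for $k=0,1,2,\dots$. ∎

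This run deletes cuts that were recently active. Algorithm TR permits such deletions, but the implementation in [12, Section 6.2] is more conservative, and the example does not apply to it.

## 3 An Exponential Lower Bound for Central Cuts

We now construct problems on which central cuts make the master problem count in binary.

### 3.1 A Family of Problems

Let $B$ be a nonnegative integer matrix with $\nu$ columns and nonzero rows $B_i$. Given integers $U\ge2$ and $N\ge1$, define
$$
\gamma_i=(2U^2+1)^i\quad(i=1,\dots,\nu),\qquad H=2NU^2\sum_{i=1}^\nu\gamma_i .
$$
The first-stage variable is $x=(t,z)\in X=[0,1]^{1+\nu}$. There are $N$ equally likely scenarios, each with recourse function $2R$, so that
$$
\mathcal Q(t,z)=-t+\gamma^Tz+2R(t,z),\qquad R(t,z)=\max\{0,\ \max_i\,(t-HB_iz)\}. \tag{4}
$$
One can read $t$ as a promised service level, $z$ as purchased capacity, and $R$ as the largest shortfall. We have $\mathcal Q(0)=0$. Taking $t=1$ and every $z_i=1/H$ shows that $\mathcal Q^*\le-1/2$.

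Throughout this section we use the following initialization.

**Assumption 1.** *The algorithm starts from $x^0=0$ with $\Delta_0=1$. Each cluster model consists of the lower bound $0$, which is never removed, and cuts from evaluated points.*

The model is therefore
$$
m(t,z)=-t+\gamma^Tz+\sum_{j=1}^T\frac{2|\mathcal N_j|}{N}\,\theta_j(t,z), \tag{5}
$$
where $\theta_j$ is the maximum of $0$ and some cuts for $R$.

### 3.2 Analysis of the Master Problem

The *leading index* of a nonzero vector is the position of its first nonzero component. A nonzero vector $\alpha\ge0$ is *admissible* if its leading component lies in $[1/U,1]$ and its other nonzero components lie in $[1,U]$. A cut is *admissible* if it has the form
$$
\lambda(t-H\alpha^Tz),\qquad \lambda\in[1/U,1],\quad \alpha\ \text{admissible}.
$$

Suppose that all cuts in (5) are admissible, and let $\mathcal A$ be the set of their vectors $\alpha$. We define $z^*$ for $i=\nu,\nu-1,\dots,1$ in turn. Call $\alpha\in\mathcal A$ *open at $i$* if its leading index is $i$ and $z^*_l=0$ for all $l>i$ in its support. Set
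$$
z_i^*=\max\{1/\alpha_i\mid\alpha\text{ is open at }i\}, \tag{6}
$$
with $z_i^*=0$ if no vector is open at $i$. Let $S^*$ be the support of $z^*$. Note that $1\le z_i^*\le U$ for $i\in S^*$.

We order the subsets $S$ of $\{1,\dots,\nu\}$ by the binary number $\sum_{i\in S}2^{i-1}$. The first lemma identifies $S^*$ in this order.

**Lemma 2.** *We have $\alpha^Tz^*\ge1$ for all $\alpha\in\mathcal A$. Moreover, $S^*$ is the first set that meets the support of every $\alpha\in\mathcal A$.*

*Proof.* If $S^*$ contains a nonleading index $l$ of the support of $\alpha$, then $\alpha_lz_l^*\ge1$. Otherwise $\alpha$ is open at its leading index, and (6) gives the inequality. In particular, $S^*$ meets every support.

Let $S<S^*$, and let $i\in S^*\setminus S$ be the largest index at which the two sets differ. Some $\alpha$ is open at $i$. Its support consists of $i$ and larger indices outside $S^*$, so it misses $S$. ∎

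Next we show that the master problem selects the ray through $(1,z^*/H)$, however it is stabilized. Call $x\in X$ *efficient* if $m(x)<0$ and, for some $p\in[1,\infty]$, no $x'\in X$ has both $m(x')<m(x)$ and $\|x'\|_p<\|x\|_p$.

**Lemma 3.** *Suppose that all cuts in (5) are admissible. Let $\zeta=z^*/H$ and $\kappa=1-\gamma^T\zeta$. Then $\kappa\in[3/4,1]$, and for all $(t,z)\in X$,*
$$
m(t,z)\ \ge\ -\kappa t+3\|z-t\zeta\|_1, \tag{7}
$$
*with equality when $z=t\zeta$. Every efficient point has the form $t(1,\zeta)$ with $t>0$.*

*Proof.* We have $0\le\gamma^T\zeta\le U\sum_i\gamma_i/H\le1/4$. If $z=t\zeta$, all cuts are nonpositive by Lemma 2, so equality holds in (7).

For general $(t,z)$, let $\bar\theta=\max_j\theta_j(t,z)$. For $i\in S^*$, choose $\alpha$ attaining the maximum in (6). Its cut gives $t-H\alpha^Tz\le U\bar\theta$. Dividing by $H\alpha_i$, and using the fact that $\alpha$ is open at $i$, we obtain
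$$
t\zeta_i-z_i\ \le\ D_i:=\frac{U^2\bar\theta}{H}+U^2\sum_{l>i,\ l\notin S^*}z_l .
$$
Since $\gamma_i\ge3$ and $D_i\ge0$, it follows that
$$
\gamma_i(z_i-t\zeta_i)-3|z_i-t\zeta_i|\ge-2\gamma_iD_i .
$$
We sum over $i\in S^*$ and add the terms $(\gamma_l-3)z_l$ for $l\notin S^*$. This gives
$$
\gamma^T(z-t\zeta)-3\|z-t\zeta\|_1\ \ge\ \sum_{l\notin S^*}\Big(\gamma_l-3-2U^2\sum_{i<l}\gamma_i\Big)z_l-\frac{\bar\theta}{N}.
$$
Each coefficient in parentheses equals $2U^2-2>0$, and the last sum in (5) is at least $2\bar\theta/N$. This proves (7).

Now let $x=(t,z)$ satisfy $m(x)<0$, and put $\varepsilon=\|z-t\zeta\|_1$. By (7) we have $t>3\varepsilon$, so $x'=(t-2\varepsilon)(1,\zeta)$ lies in $X$. If $\varepsilon>0$, then for every $p$,
$$
m(x')=-\kappa t+2\kappa\varepsilon<m(x),\qquad
\|x'\|_p\le\|t(1,\zeta)\|_p-2\varepsilon\le\|x\|_p-\varepsilon .
$$
Thus $x$ can be efficient only if $\varepsilon=0$. ∎

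By (7), the unique minimizer of $m$ over $X$ is $(1,\zeta)$. Its unique minimizer over $\{x\in X\mid\|x\|_\infty\le\Delta\}$ is $\min(1,\Delta)(1,\zeta)$.

### 3.3 Analysis of the Algorithms

Let $\nu=2r$, and define $B$ by
$$
B_{2j-1}z=z_{2j-1}+Uz_{2j}+U\sum_{l>j}z_{2l-1},\qquad
B_{2j}z=z_{2j}+U\sum_{l>j}z_{2l-1} \tag{8}
$$
for $j=1,\dots,r$. The even variables will serve as bits and the odd variables as carries. The matrix is upper triangular with unit diagonal, so $R$ has exactly $M=2r+1$ pieces.

Row $i$ is *uncovered* by a set $S$ if its support misses $S$. A set $S$ is a *state* if, for each $i\in S$, the support of row $i$ contains no other element of $S$. The *rank* of a state is the number of states that precede it.

**Lemma 4.** *(i) There are $2^{r+1}-1$ states.*

*(ii) If $S<S'$ are states, then $S'$ contains an index whose row is uncovered by $S$.*

*(iii) Let $J\ne\emptyset$ be the set of rows uncovered by $S$. If the weights $w_i\ge1/U$, $i\in J$, sum to one, then $\alpha=\sum_{i\in J}w_iB_i^T$ is admissible, with leading index $\min J$.*

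*Proof.* (i) A state is either a set of even indices, or one odd index $2j-1$ together with a set of even indices greater than $2j$. The number of such sets is $2^r+\sum_{j=1}^r2^{r-j}=2^{r+1}-1$.

(ii) Let $i\in S'\setminus S$ be the largest index at which the sets differ. The elements of $S$ above $i$ belong to the state $S'$, so they lie outside the support of row $i$. The elements below $i$ lie outside it by triangularity.

(iii) Let $i_0=\min J$. The leading component of $\alpha$ is $w_{i_0}$, and no component exceeds $U$. It suffices to show that each other index $l$ in the support of $\alpha$ has the entry $U$ in some row of $J$.

If $l\notin J$, its nonzero entries in these rows are off the diagonal, and so equal $U$. If $l\in J$ is odd, row $i_0$ has the required entry. Suppose that $l=2j\in J$. Either $i_0=2j-1$, or $i_0<2j-1$. In the latter case $2j-1\notin S$, because row $i_0$ is uncovered. The support of row $2j-1$ is that of row $2j$ together with $2j-1$, so in both cases row $2j-1$ lies in $J$. It has the entry $U$ in column $2j$. ∎

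To measure parallel time, we assign *depth* zero to $x^0$. The depth of a trial point is one more than the largest depth of a point that supplied a cut to its model, or one if there is no such point. A point of depth $k$ ends a chain of $k$ master problems that must be solved one after another, whatever the number of workers. We can now state the main result.

**Theorem 2.** *Let $r\ge1$, $M=2r+1$, $0<\delta\le1/M$, and $U=\lceil1/\delta\rceil$. Problem (4), (8) has $M$ first-stage variables and $M$ pieces, and its cost and constraint coefficients are integers of $O(r\log U+\log N)$ bits. Under Assumption 1, the following statements hold for every partition into $T$ clusters.*

*(i) If all cuts are extreme, none is deleted, and $\epsilon_{\rm tol}=0$, then LS and TR terminate at a solution after evaluating at most $TM+1$ and $3TM+1$ trial points, respectively.*

*(ii) If all cuts are $\delta$-central, then in LS, ALS, TR, and ATR, the first trial point with $\mathcal Q\le\mathcal Q(x^0)$, if there is one, has depth at least $2^{r+1}-2$. This holds for any deletion of cuts and any order in which results arrive. For TR it holds for any sequence of positive radii.*

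Recall that $\mathcal Q(x^0)-\mathcal Q^*\ge1/2$, so (ii) is a lower bound at constant accuracy. Analytic centers give $1/M$-central cuts. For $N=1$, basic dual solutions give extreme cuts.

*Proof.* Part (i) follows from Theorem 1(ii).

For (ii), call a trial point *regular* if it has the form $t(1,z^*/H)$, where $t>0$, the nonzero components of $z^*$ are at least $1$, and the support $S$ of $z^*$ is a state whose rank is at most the depth of the point.

If $S$ leaves no row uncovered, then $R=0$ at this point, and $\mathcal Q=-\kappa t<0$ for $z^*$ given by (6). Otherwise $R=t$, so $\mathcal Q=t+\gamma^Tz>0$, and the active pieces are exactly those of the uncovered rows. In the latter case Lemma 4(iii) shows that every $\delta$-central cut is admissible, with $\lambda=1$.

At $x^0$, whose state is $\emptyset$, all pieces are active. A $\delta$-central cut there is also admissible: take $\lambda$ to be the total weight on the nonzero pieces, and divide their weights by $\lambda$.

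We prove by induction that all trial points up to and including the first one with $\mathcal Q\le0$ are regular, with $z^*$ given by (6). Consider a new point, and suppose that all earlier ones are of this kind and have $\mathcal Q>0$. Then all cuts in its model are admissible.

*The new point has the form $t(1,\zeta)$ with $t>0$.* For LS and ALS this follows from Lemma 3. It also follows for TR, whose incumbent is still $0$.

For ATR, consider first the period before the evaluation of $x^0$ is complete. As long as $\Delta\ge1$, the trust region contains $X$. The trial points then have $t=1$, objective values in $[1,5/4]$, and model values at most $-3/4$. Hence $\rho\le1/7$ in every radius test, and $\Delta\ge1$ persists. When $x^0$ is complete, it becomes the incumbent and remains so, and Lemma 3 applies for every radius.

*Its support $S^*$ is a state.* If $i\in S^*$, some $\alpha$ is open at $i$. By Lemma 4(iii), row $i$ has positive weight in $\alpha$. The support of row $i$ is thus contained in that of $\alpha$, which contains no other element of $S^*$.

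*Its rank is at most its depth.* If the model has no cuts, then $S^*=\emptyset$. Otherwise let $k$ be the largest rank of a state that supplied a cut. The new point has depth at least $k+1$. The last state consists of all even indices and covers every row, so it supplied no cut, and a state of rank $k+1$ exists. By Lemma 4(ii), this state meets the support of every $\alpha\in\mathcal A$. By Lemma 2, the rank of $S^*$ is at most $k+1$.

This completes the induction. By Lemma 4(ii), every state except the last leaves a row uncovered. The first point with $\mathcal Q\le0$ therefore has rank $2^{r+1}-2$, and its depth is at least as large. ∎

Central cuts can arise even when every second-stage problem is solved by the simplex method, because a cluster averages the dual solutions of its scenarios.

**Corollary 1.** *In Theorem 2, take $T=1$ and $N=U=2M^2$. Suppose that at every evaluation each scenario returns an optimal basic dual solution chosen uniformly and independently. With probability at least $1-\exp(-M)$, none of the first $2^{r+1}-3$ trial points of LS or TR improves on $x^0$.*

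*Proof.* The averaged cut is $1/N$-central unless some active piece is chosen by no scenario. Conditional on the past, this event has probability at most $M(1-1/M)^N\le M\exp(-2M)$. Take a union bound over at most $2^{r+1}$ evaluations, note that $2^{r+1}M\le\exp(M)$, and apply Theorem 2(ii) to this initial part of the run. ∎

If instead all scenarios return the same basic solution and cuts are retained, then $3M+1$ trial points suffice for the same problem.

### 3.4 Discussion

The shape of the trust region plays no role in the lower bound. Efficient points include the minimizers of $m$ over any $\ell_p$ ball centered at $0$, the minimizers of $m+\mu\|x\|_2^2$ for $\mu>0$, and the projections of $0$ onto nonempty negative level sets of $m$ (all within $X$). By Lemma 3, Theorem 2(ii) therefore applies to regularized decomposition [16] and to level methods of the type in [11] when they project a fixed center. We require only that the center stay at $x^0$ until a better point is found, and that the model be as in Assumption 1, without aggregation of cuts from different points.

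The slowdown also occurs with undominated cuts. Form (8) with $U_0=\lceil1/\delta\rceil$ in place of $U$. Append one column that brings every row sum to $U=(r+2)U_0$, and use this $U$ in (4). The new entries lie in $[U_0,U]$. Thus Lemma 4(iii) still holds for weights of at least $1/U_0$, the new index never enters $S^*$, and the proof is otherwise unchanged. All pieces now vanish at the interior point of $X$ with $t=1/2$ and every $z_i=1/(2HU)$. Every cut is exact at that point, so no other valid cut dominates it on $X$. All cuts are therefore Pareto-optimal in the sense of [13].

The examples rely on exact ties among pieces and on coefficients of exponentially different magnitudes. We make no claim about approximate dual solutions or typical instances.

## 4 Tight Bounds for Arbitrary Subgradients

We now show that the bounds in Theorem 1(ii) have the right order. Here we use one scenario, and we choose the subgradients.

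### 4.1 A Construction in Fixed Dimension

Fix $d\ge0$ and $P\ge3$. We build a counter with $d+1$ digits, each taking $P$ values. The leading digit occupies one variable, and each of the others occupies a plane. For $u=(u',u'')\in\mathbb R^2$, we call $u''$ the *height* of $u$. Define
$$
\beta_l=(d+1)(-2)^l,\qquad v_l=(\beta_l,\beta_l^2),\qquad g_l(u)=u''-2\beta_lu'+\beta_l^2,
$$
so that $g_l(v_i)=(\beta_i-\beta_l)^2$.

For small $\tau\ge0$, put $v_l(\tau)=v_l$ for $l\le2$ and $v_l(\tau)=v_l+(0,\tau)$ for $l\ge3$. For $1\le l<P$, let $\sigma_l^\tau$ be the affine function with values $0,1,1$ at $v_l(\tau),v_{l+1}(\tau),v_{l+2}(\tau)$. Since $g_l(v_{l+1})=g_l(v_{l+2})=9\beta_l^2$, we have
$$
\sigma_l^\tau=\frac{g_l-\tau}{9\beta_l^2}\qquad\text{if } l\ge3\text{ or }\tau=0. \tag{9}
$$
The next lemma shows how one planar digit advances.

**Lemma 5.** *There are a triangle $V$ and a number $\tau_0\in(0,0.01]$ such that, for all $\tau,\tau'\in[0,\tau_0]$, $1\le l<P$, and $1\le i\le P$:*

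*(i) $\sigma_l^\tau(v_i(\tau))\ge0$, and $\sigma_l^\tau(v_i(\tau))\ge1$ if $i>l$;*

*(ii) $\sigma_l^\tau(v_i(\tau'))\ge0$ if $l\le2$;*

*(iii) $v_i(\tau)$ is the unique point of least height in $\{u\in V\mid\sigma_l^\tau(u)\ge1\text{ for all }l<i\}$.*

*Proof.* By (9), $\sigma_l^0(v_i)=((-2)^{i-l}-1)^2/9$. This is positive for $i\ne l$ and exceeds $1$ for $i\ge l+3$. These finitely many strict inequalities persist for small $\tau$ and $\tau'$. The remaining cases of (i) and (ii) hold by definition, since $v_1$ and $v_2$ do not move.

For small $\tau$, the set $\{\sigma_l^\tau\ge1\}$ is the half-plane above a line whose slope has the sign of $\beta_l$. Let $V$ be bounded below by the tangent to the parabola at $v_1$, which has negative slope, and by the line through $v_1$ and $v_2$, which has positive slope. Bound it above by a sufficiently high horizontal line. No $\beta_i$ lies strictly between $\beta_1$ and $\beta_2$, so $V$ contains every $v_i(\tau)$ with $i\le P$.

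By (i), $v_i(\tau)$ belongs to the set in (iii). It also lies on two lines that bound this set from below and have slopes of opposite sign. For $i=1$, these are the two lower sides of $V$. For $i=2$, they are the side through $v_1,v_2$ and the line $\sigma_1^\tau=1$. For $i\ge3$, they are $\sigma_{i-2}^\tau=1$ and $\sigma_{i-1}^\tau=1$. This proves (iii). ∎

For the leading digit, define
$$
\tau_k=\frac{k\tau_0}{P},\qquad \eta_k=1-\tau_k,\qquad s_k=\Big(1+\frac{2P}{\tau_0}\Big)^k,\qquad \psi_k(s)=\frac{s-s_k}{s_{k+1}-s_k}.
$$
The first-stage variable is $x=(s,u_1,\dots,u_d)\in X=[s_1,s_{P+1}]\times V^d\subset\mathbb R^{2d+1}$. Let $R$ be the maximum of $0$ and the following functions, for $1\le k\le P$ and $1\le j\le d$:
$$
\begin{aligned}
A_k&=\eta_k(1-\psi_k(s)), & E_{jlk}&=C_k-2d\,\sigma_l^{\tau_k}(u_j)\quad(l=1,2),\\
C_k&=\eta_k-2\psi_k(s), & G_{jl}&=1-g_l(u_j)\quad(3\le l<P).
\end{aligned} \tag{10}
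$$
Thus $R$ has the form (2), with at most $(3d+2)P+1$ pieces. The *grid points* are
$$
x(k,l_1,\dots,l_d)=\big(s_k,v_{l_1}(\tau_k),\dots,v_{l_d}(\tau_k)\big),\qquad 1\le k,l_1,\dots,l_d\le P,
$$
ordered lexicographically by their labels.

### 4.2 Analysis of the Construction

We first find cuts that lead from each grid point to the next.

**Lemma 6.** *At $x(k,l_1,\dots,l_d)$ we have $R=\eta_k$. One can choose a cut at each grid point with the following property. Among the points of $X$ at which the cuts from all earlier grid points are nonpositive, each grid point is the unique lexicographic minimizer of $(s,u_1'',\dots,u_d'')$.*

*Proof.* We evaluate (10) at $x(k,l_1,\dots,l_d)$. For $k'<k$ we have $\psi_{k'}(s_k)\ge1$, so
$$
A_{k'}\le0,\qquad C_{k'}\le-1. \tag{11}
$$
For $k'>k$ we have $\psi_{k'}(s_k)\ge-\tau_0/(2P)$, so $A_{k'}$ and $C_{k'}$ are at most $\eta_{k'}+\tau_0/P\le\eta_k$. Also $A_k=C_k=\eta_k$.

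Lemma 5(ii) gives $E_{jlk'}\le C_{k'}\le\eta_k$, with equality throughout when $k'=k$ and $l=l_j$. Finally, $G_{jl}$ equals $\eta_k-(\beta_{l_j}-\beta_l)^2$ if $l_j\ge3$, and it is negative if $l_j\le2$. Hence $R=\eta_k$.

If all $l_j=P$, we choose the cut $A_k$. Otherwise, for each $j$ with $l_j<P$, we assign

- weight $\eta_k/(2d)$ to $E_{jl_jk}$ if $l_j\le2$;
- weight $\eta_k/(9\beta_{l_j}^2)$ to $G_{jl_j}$ if $l_j\ge3$.

Each of these weights is at most $1/(2d)$. The remaining weight, which is at least $1/2$, goes to $C_k$. All the functions used attain the maximum, so the result is a cut. By (9), its restriction to $s=s_k$ is
$$
\eta_k\Big(1-\sum_{j:\,l_j<P}\sigma_{l_j}^{\tau_k}(u_j)\Big). \tag{12}
$$

Each chosen cut is nonpositive at all later grid points. For a later point with the same leading digit, some $l_j$ has increased, and the claim follows from (12) and Lemma 5(i). For a point with a larger leading digit, it follows from (11), because $C_k$ has weight at least $1/2$ and no function in (10) exceeds $1$ at a grid point.

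Conversely, let $x\in X$ make all cuts from the points before $x(k,l_1,\dots,l_d)$ nonpositive. Then $s\ge s_k$, by the cut $A_{k-1}$ if $k>1$ and by the definition of $X$ if $k=1$. Suppose that $s=s_k$ and that $u_1,\dots,u_{j-1}$ agree with the grid point. For $l<l_j$, the cut with label $(k,l_1,\dots,l_{j-1},l,P,\dots,P)$ gives $\sigma_l^{\tau_k}(u_j)\ge1$, by (12). Lemma 5(iii) shows that $u_j$ either equals $v_{l_j}(\tau_k)$ or has greater height. Induction on $j$ completes the proof. ∎

We can now determine the worst case. Consider problems with one cluster, $n$ first-stage variables, at most $M$ pieces, and a polytope $X$ of $\ell_\infty$ diameter at most $\Delta_0=1$. Let the initial model consist of a cut at $x^0$ and a valid constant lower bound on the recourse function. For LS or TR, run with $\epsilon_{\rm tol}=0$ and no deletion, let $L(n,M)$ be the largest number of trial points evaluated, over all such problems, starting points, and choices of subgradients.

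**Theorem 3.** *For each of LS and TR, the following statements hold.*

*(i) If $n\ge M\ge3$, then $2^{M-2}\le L(n,M)\le3\cdot2^M$.*

*(ii) For each fixed $n\ge1$, we have $L(n,M)=\Theta(M^{\lceil n/2\rceil})$ as $M\to\infty$.*

*With extreme cuts, at most $3M+1$ trial points are evaluated in either case.*

*Proof.* Clearly $F\le2^M-1$. Moreover, distinct active sets correspond to distinct faces of the epigraph, a polyhedron in $\mathbb R^{n+1}$ with at most $M$ facets. By the Upper Bound Theorem [14], a polytope of fixed dimension $q$ with $O(M)$ facets has $O(M^{\lfloor q/2\rfloor})$ faces. Intersecting the epigraph with a large box gives $F=O(M^{\lceil n/2\rceil})$. All the upper bounds now follow from Theorem 1(ii). For the lower bounds, we may add variables fixed at zero to reach dimension $n$.

(i) Use problem (4) under Assumption 1, with $N=1$, $\nu=U=M-1$, and $B=\nu I$. At $x^0$, and at points with $t>0$, the rows whose index lies in $J=\{i\mid z_i=0\}$ are active. If $|J|\ge2$, put weight $1/\nu$ on row $\min J$ and divide the rest equally among the other rows of $J$. The resulting vector $\alpha$ is admissible and has support $J$.

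Suppose that the supports of $z$ seen so far have the binary numbers $0,1,\dots,k-1$. The first set that meets all their complements has number $k$. By Lemmas 2 and 3, it is the support at the next trial point. Every set with number at most $2^{\nu-1}-2$ omits at least two indices, so this argument applies for $k=1,\dots,2^{\nu-1}-1$. All these points leave row $\nu$ uncovered and have $\mathcal Q>0$, so the incumbent of TR remains $0$. At least one more point is needed to reach a solution, giving $2^{M-2}$ in all.

(ii) Let $d=\lceil n/2\rceil-1$ and $P=\lfloor(M-1)/(3d+2)\rfloor$. Use (10) with the first-stage cost
$$
c^Tx=\omega s+\sum_{j=1}^d\omega^{j+1}u_j'',\qquad\omega>0 .
$$
Start from the first grid point, with lower bound $0$, and return the cuts of Lemma 6.

Suppose that the cuts from all grid points before a given one are present. The master problem minimizes $\theta+c^Tx$ subject to $x\in X$, $\theta\ge0$, and $\theta$ above all cuts. By Lemma 6, the given grid point with $\theta=0$ is the unique lexicographic minimizer of $(\theta,s,u_1'',\dots,u_d'')$. The feasible set has finitely many vertices, and its only recession direction increases $\theta$. This point is therefore the unique solution for all small $\omega$. One value of $\omega$ serves for all of the finitely many master problems, and we may also require $|c^Tx|\le0.01$ on $X$.

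Finally, rescale $x$ so that $X$ has diameter at most $1$. The grid points have objective values in $[0.98,1.01]$, and the master problems have values at most $0.01$. Hence neither algorithm stops at a grid point, and $\rho<1$ at each of them, so the trust region continues to contain $X$. Both algorithms evaluate all $P^{d+1}=\Omega(M^{\lceil n/2\rceil})$ grid points. ∎

## 5 Conclusions

The convergence theorems of Linderoth and Wright can be strengthened to finite termination when cuts are retained, but not under all the deletions that Algorithm TR allows. For arbitrary subgradients, the iteration count is governed by the number of faces of the epigraph rather than the number of its facets. In the setting of Theorem 3, this count gives the exact order of the worst case.

An exponential gap appears without any adversarial choice of subgradient. It is produced by exact analytic centers, and with high probability by random basic solutions averaged over a cluster. For central cuts, neither the choice of radii in TR nor asynchronous evaluation removes it. We have not determined whether such a gap exists for well-scaled problems with inexact dual solutions, or whether the conservative deletion rule implemented in [12] always gives finite termination.
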